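# Hager's Kuhn–Tucker Iteration without Safeguards: Summable Errors for Subanalytic Problems, Large Penalties, and Almost Every Constraint Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kuhn–Tucker iteration in Hager's dual algorithm minimizes an augmented Lagrangian, formed with the least-squares multiplier, over a linearized level set of the constraints. Its convergence theory is local unless the multiplier update is safeguarded. We ask whether a large fixed penalty $p$ can replace the safeguard. Suppose that the data are $C^2$ and subanalytic, that the rigid constraints have independent gradients, and that some quadratic penalty function has compact sublevel sets. Then, from almost every starting point where the constraint gradients are independent, and for all sufficiently large $p$, the Kuhn–Tucker errors have sum $O(p^{1/3})$ and the constraint values have total variation $O(p^{-1/3})$. Both exponents are attained. No second-order condition is imposed, and the problem is not perturbed. For almost every right-hand side and starting points near the feasible set, the total errors are also summable when Newton iterations for the constraints are interleaved by Hager's balancing rule. Polynomial examples show that, at an exceptional constraint level, there may be no penalty that works for all nearby starting points.

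**Key Words.** Constrained optimization, augmented Lagrangians, least-squares multipliers, global convergence, error bounds, subanalytic functions.

## 1. Introduction

Let $P(z)$ denote the problem

$$\min f(x), \quad \text{s.t. } h(x)=z, \qquad x\in\Omega=\{x\in R^n: g(x)=0\}, \tag{1}$$

where $h$ has $m$ components and $g$ has $l$ components. We call $z$ the level. The constraints defining $\Omega$ are rigid, meaning that every iterate satisfies them; the case $\Omega=R^n$ is allowed. Two assumptions are in force throughout.

(A1) The functions $f,g,h$ are $C^2$, and the rows of $\nabla g$ are linearly independent on $\Omega$.

(A2) For some $\bar p\ge0$, the function $f+\bar p|h|^2$ has compact sublevel sets in $\Omega$.

Here $|\cdot|$ is the Euclidean norm, and gradients are row vectors. Assumption (A2) holds whenever $\Omega$ is compact.

A point $x\in\Omega$ is regular if the rows of $\nabla h(x)$ and $\nabla g(x)$, taken together, are independent. A level is regular if all its feasible points are regular. At a regular point, let $\Lambda(x)$ and $\mu(x)$ be the multipliers that minimize the norm of

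$$k(x)=\nabla f(x)+\Lambda(x)^T\nabla h(x)+\mu(x)^T\nabla g(x). \tag{2}$$

Then $k(x)^T$ lies in the common null space $N(x)$ of $\nabla h(x)$ and $\nabla g(x)$. The Kuhn–Tucker error is $K(x)=|k(x)|$. A regular point with $K(x)=0$ is a Kuhn–Tucker point of $P(h(x))$. It is nondegenerate if the Hessian of the Lagrangian, restricted to $N(x)$, is nonsingular.

In Ref. 1, which builds on Ref. 2, Hager reduces the constraint violation and the Kuhn–Tucker error in separate steps. Given a penalty $p$ and a regular point $w$, put

$$\Phi_w(x)=f(x)-f(w)+\Lambda(w)^T[h(x)-h(w)]+p|h(x)-h(w)|^2, \tag{3}$$

$$T(w)=\{x\in\Omega:\nabla h(w)(x-w)=0\}.$$

His iteration for the Kuhn–Tucker error is

$$w_{i+1}\in\arg\min\{\Phi_{w_i}(x):x\in T(w_i)\}. \tag{4}$$

Near a minimizer satisfying the second-order sufficiency condition, (4) converges quadratically for every $p\ge0$. Hager cautions that it may fail globally. He therefore freezes the multiplier unless the error has dropped by a fixed factor, and proves a convergence result for a subsequence of the modified iterates. His full algorithm has a second safeguard, the Global Step, which raises the penalty and minimizes an augmented Lagrangian over all of $\Omega$.

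The size of the penalty in (4) plays no role in these results. Can the penalty alone do the work of the safeguards?

There are three obstacles. Iteration (4) does not refer to any target level, so nothing pulls $h(w_i)$ back when it drifts. Each iteration decreases a different function. Finally, the subproblem has no proximal term or trust region, so a long step may occur when the error is small.

We show that the answer is yes, apart from a null set of levels, when $f,g,h$ have subanalytic graphs. This class contains all real analytic functions and all $C^2$ piecewise polynomials with finitely many semialgebraic pieces. For almost every regular starting point, there is a constant $c$ such that, for all sufficiently large $p$,

$$\sum_{i=0}^\infty K(w_i)\le cp^{1/3},\qquad \sum_{i=0}^\infty|h(w_{i+1})-h(w_i)|\le cp^{-1/3}. \tag{5}$$

The costs, levels, and multipliers converge, and every limit point satisfies the first- and second-order necessary conditions at the limiting level. The Kuhn–Tucker points may be degenerate or nonisolated. The iterates themselves need not converge in this generality, and we do not obtain a computable threshold for $p$.

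Section 2 gives an error bound for $\Lambda$ that holds at almost every level. Section 3 uses it to build a merit function that depends on $x$ only through $f(x)$ and $h(x)$, which makes the length of a step irrelevant. The algorithm never evaluates this function. Section 4 proves (5), also for inexact subproblem solutions. Section 5 treats Hager's 2-step process without the Global Step. The examples of Section 6 establish the sharpness of (5) and show what happens at exceptional levels.

Iteration (4) is related to the linearly constrained Lagrangian methods of Rosen and Kreuser (Ref. 3), Robinson (Ref. 4), and Murtagh and Saunders (Ref. 5). Friedlander and Saunders (Ref. 6) point out that the effect of the penalty in those methods had lacked a theory. They obtain global convergence by relaxing the linearized constraints and increasing the penalty when needed. The successor to Ref. 1 by Diffenderfer and Hager (Ref. 7) retains a Global Step, and the inexact restoration method of Martínez (Ref. 8) tests a merit function. Bellavia, Gratton, Morini, and Toint (Ref. 9) choose between normal and tangential steps without such a test, but limit the steps so that first-order terms dominate. All these methods steer toward a prescribed level. We know of no earlier global result for (4) itself.

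Generic nondegeneracy is usually obtained by perturbing the cost as well as the level; see Spingarn and Rockafellar (Ref. 10) and Drusvyatskiy, Ioffe, and Lewis (Ref. 11). Perturbing only the level does not remove degeneracy. For semialgebraic data, it does yield a constraint qualification and finitely many Kuhn–Tucker values; see Ioffe (Ref. 12, Section 8.4) and Bolte, Hochart, and Pauwels (Ref. 13). Our error bound adds a quantitative estimate to these facts. It is a real counterpart of Teissier's idealistic Bertini theorem (Ref. 14), and its proof adapts Pham's argument for Thom's stratification condition (see Ref. 15).

## 2. Multiplier Error

Near a nondegenerate solution, $K$ bounds the error in both the point and the multiplier. In the degenerate case, the bound on the point is lost. The next definition retains only bounds on the multiplier and the cost.

**Definition 2.1.** A regular level $b$ is stable if, for each cost $s$ attained at a Kuhn–Tucker point of $P(b)$, there is a function $v_s$ with the following properties. It is $C^2$ near $b$, it satisfies $v_s(b)=s$, and every Kuhn–Tucker point of $P(b)$ with cost $s$ has a neighborhood in $\Omega$ on which

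$$|\Lambda(x)^T+\nabla v_s(h(x))|+|f(x)-v_s(h(x))|^\theta\le\gamma K(x), \tag{6}$$

for some $\gamma>0$ and $\theta\in[1/2,1)$.

**Theorem 2.1.** If $f,g,h$ are subanalytic, then almost every $b\in R^m$ is stable. If they are semialgebraic, then the unstable levels lie in a proper algebraic subset of $R^m$; in particular, they are finite in number when $m=1$.

The proof is deferred to the Appendix (Section 7). There is also a test for a given level that does not require subanalyticity.

**Proposition 2.1.** If $b$ is regular and the Kuhn–Tucker points of $P(b)$ are nondegenerate and have distinct costs, then $b$ is stable.

**Proof.** The map

$$\Gamma(x,\lambda,\mu)=\big(\nabla f(x)+\lambda^T\nabla h(x)+\mu^T\nabla g(x),\ h(x),\ g(x)\big)$$

has a nonsingular Jacobian at a nondegenerate Kuhn–Tucker point and its multipliers, so it has a local $C^1$ inverse. Put

$$(\hat x(z),\hat\lambda(z),\hat\mu(z))=\Gamma^{-1}(0,z,0),\qquad v_s(z)=f(\hat x(z)).$$

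Differentiation gives $\nabla v_s=-\hat\lambda^T$, so $v_s$ is $C^2$. For a nearby $x\in\Omega$ and $z=h(x)$, we have $\Gamma(x,\Lambda(x),\mu(x))=(k(x),z,0)$. Therefore,

$$|x-\hat x(z)|+|\Lambda(x)-\hat\lambda(z)|=O(K(x)).$$

Both $x$ and $\hat x(z)$ are feasible for $P(z)$. Expanding the Lagrangian about $\hat x(z)$ gives $f(x)-v_s(z)=O(K(x)^2)$. Thus, (6) holds with $\theta=1/2$. □

## 3. Merit Function

Fix a regular level $b$ and a real number $\alpha$, and let $C(x)=|h(x)-b|$ be the constraint error. For $\delta>0$, define

$$X_j=\{x\in\Omega: f(x)\le\alpha+j,\ C(x)\le(j+1)\delta\},\qquad j=0,1,2.$$

These sets are compact by (A2). As $\delta$ decreases to zero, $X_2$ decreases to

$$X^*=\{x\in\Omega:f(x)\le\alpha+2,\ h(x)=b\}.$$

Hence, any neighborhood of $X^*$ in $\Omega$ contains $X_2$ for small $\delta$. We always take $\delta$ so small that $X_2$ consists of regular points. We may assume that $X^*$ is nonempty, since otherwise $X_2$ is empty for small $\delta$ and the results below are vacuous.

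The letter $c$ denotes a generic positive constant, independent of $p$, the iterates, and the iteration number. A bound valid on $X_2$ remains valid, with the same constant, when $\delta$ is reduced. The threshold for $p$ is always chosen after $\delta$.

**Lemma 3.1.** Suppose that $b$ is stable. For $\delta$ sufficiently small, there exist a finite nonempty set $S\subset R$, an exponent $\theta\in[1/2,1)$, and a $C^2$ function $F(t,z)$ on $R\times\{z:|z-b|\le3\delta\}$, with bounded first and second derivatives, such that

$$|F(t,z)-t|\le1/4,\qquad F_t(t,z)\ge1/2. \tag{7}$$

Moreover, the functions

$$\Psi(x)=F(f(x),h(x)),\qquad a(x)=F_t(f(x),h(x))\Lambda(x)^T-F_z(f(x),h(x))$$

satisfy

$$|a(x)|+\operatorname{dist}(\Psi(x),S)^\theta\le cK(x),\qquad x\in X_2. \tag{8}$$

**Proof.** The Kuhn–Tucker points in $X^*$ form a compact set, which contains a global minimizer of $P(b)$. By (6), $f$ is locally constant on this set. Its set of values $S$ is therefore finite and nonempty.

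Choose smooth functions $\chi_s$, $s\in S$, with disjoint compact supports and with $\chi_s=1$ near $s$. Define

$$F(t,z)=t-\sum_{s\in S}\chi_s(t)[v_s(z)-s].$$

Since $v_s(b)=s$, (7) holds for small $\delta$.

Near a Kuhn–Tucker point in $X^*$ with cost $s$, we have

$$\Psi(x)-s=f(x)-v_s(h(x)),\qquad a(x)=\Lambda(x)^T+\nabla v_s(h(x)),$$

so (8) follows there from (6). Near any other point of $X^*$, the error $K$ is bounded away from zero, and (8) again holds. Cover $X^*$ by finitely many such neighborhoods, take the largest exponent, and reduce $\delta$ until they cover $X_2$. □

The next lemma is a form of the finite-length argument of Łojasiewicz (see Ref. 16). It allows the sequence to cross several critical values, and it tracks the dependence on the descent constant.

**Lemma 3.2.** Let $S\subset R$ be finite and nonempty, let $J$ be a bounded interval, and let $\theta\in[1/2,1)$, $\gamma>0$, and $0<\kappa\le1$. Suppose that $V_0,\dots,V_I\in J$ and that, for each $i<I$, there is an $\epsilon_i\ge0$ with

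$$V_i-V_{i+1}\ge\kappa\epsilon_i^2,\qquad \operatorname{dist}(V_i,S)^\theta\le\gamma\epsilon_i.$$

Then

$$\sum_{i<I}(V_i-V_{i+1})^{1/2}\le c\kappa^{-1/2},\qquad \sum_{i<I}\epsilon_i\le c\kappa^{-1}, \tag{9}$$

where $c$ depends only on $S,J,\theta,\gamma$.

**Proof.** Put $\Delta_i=V_i-V_{i+1}$. Since $\Delta_i$ is bounded and $\theta\ge1/2$, every $t\in[V_{i+1},V_i]$ satisfies

$$\operatorname{dist}(t,S)^\theta\le\gamma\epsilon_i+\Delta_i^\theta\le c(\Delta_i/\kappa)^{1/2}.$$

Consequently,

$$(\kappa\Delta_i)^{1/2}\le c\int_{V_{i+1}}^{V_i}\operatorname{dist}(t,S)^{-\theta}\,dt.$$

The intervals of integration have disjoint interiors, and the integral over $J$ is finite because $\theta<1$. Summing gives the first inequality in (9). The second follows from $\epsilon_i\le(\Delta_i/\kappa)^{1/2}$. □

## 4. Kuhn–Tucker Error

We first construct trial points. Given $w\in X_2$, $u\in N(w)$, and $y\in R^m$, consider the equations

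$$\nabla h(w)(x-w)=y,\qquad g(x)=0,\qquad x=w+u+\nabla h(w)^T\eta_1+\nabla g(w)^T\eta_2,$$

in the unknowns $\eta_1,\eta_2$. When $u,y,\eta_1,\eta_2$ vanish, the Jacobian is the Gram matrix of the constraint gradients, which is uniformly invertible on $X_2$. By the implicit function theorem, there is an $r_0>0$ such that, for $|u|+|y|\le r_0$, the equations have a solution $x=x(w,u,y)\in\Omega$. This solution is continuous in $(w,u,y)$ and satisfies

$$|x-w|\le c(|u|+|y|),\qquad k(w)(x-w)=k(w)u. \tag{10}$$

Also, $x(w,tu,0)=w+tu+o(t)$ as $t\to0$.

For $w\in X_2$ and $x\in\Omega$ near $w$, Taylor expansion of the Lagrangian gives

$$f(x)-f(w)+\Lambda(w)^T[h(x)-h(w)]=k(w)(x-w)+O(|x-w|^2). \tag{11}$$

If $x\in T(w)$, then $h(x)-h(w)=O(|x-w|^2)$. Hence,

$$\Phi_w(x(w,u,0))\le k(w)u+c_1|u|^2+c_1p|u|^4,\qquad |u|\le r_0, \tag{12}$$

for a constant $c_1$.

The analysis uses only the following decrease condition, in which $\beta>0$ is fixed:

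$$w_+\in T(w),\qquad \Phi_w(w_+)\le-\beta p^{-1/3}K(w)^2. \tag{13}$$

A step satisfying (13) will be called a Kuhn–Tucker iteration. It is exact if $w_+$ minimizes $\Phi_w$ on $T(w)$.

**Lemma 4.1.** There is a $\beta_0>0$ such that, for all sufficiently large $p$ and all $w\in X_1$:

(a) every $x\in\Omega$ with $\Phi_w(x)\le0$ lies in $X_2$;

(b) $\Phi_w$ attains its minimum on $T(w)$, and every minimizer satisfies (13) with $\beta=\beta_0$.

**Proof.** Put $e=h(x)-h(w)$. By (A2), $f(x)-f(w)\ge-c-2\bar p|e|^2$. If $\Phi_w(x)\le0$, then

$$(p-2\bar p)|e|^2\le c+c|e|,\qquad f(x)\le f(w)+c|e|.$$

For large $p$, it follows that $|e|\le cp^{-1/2}\le\delta$ and $f(x)\le f(w)+1$. This proves (a). The minimum is attained because $\Phi_w(w)=0$, $T(w)$ is closed, and $X_2$ is compact.

Taking $u=-\eta p^{-1/3}k(w)^T$ in (12) bounds the minimum by

$$-\eta p^{-1/3}K(w)^2\,[1-c_1\eta p^{-1/3}-c_1\eta^3K(w)^2].$$

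For a small fixed $\eta>0$ and $p\ge1$, the bracket is at least $1/2$. Take $\beta_0=\eta/2$. □

If $g$ is affine, the trial point in this proof lies on the ray from $w$ in the direction $-k(w)^T$. In that case, one exact line search already achieves (13) with $\beta=\beta_0$.

With each Kuhn–Tucker iteration, associate the quantities

$$e=h(w_+)-h(w),\qquad D=f(w)-f(w_+)-\Lambda(w)^Te.$$

By (3) and (13),

$$D=-\Phi_w(w_+)+p|e|^2\ge\beta p^{-1/3}K(w)^2+p|e|^2. \tag{14}$$

Thus, $K(w)\le cp^{1/6}D^{1/2}$ and $|e|\le p^{-1/2}D^{1/2}$. For $p\ge1$, we obtain

$$K(w)|e|+|e|^2\le cp^{-1/3}D. \tag{15}$$

**Lemma 4.2.** If $b$ is stable and $p$ is sufficiently large, then every Kuhn–Tucker iteration from a point $w\in X_1$ satisfies

$$\Psi(w)-\Psi(w_+)\ge D/4. \tag{16}$$

**Proof.** By Lemma 4.1(a), $w_+\in X_2$. Write $t=f(w)$, $z=h(w)$, and $\Lambda=\Lambda(w)$. Using first (7) and then Taylor's theorem,

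$$\begin{aligned}
\Psi(w_+)&=F(t-\Lambda^Te-D,\ z+e)\\
&\le F(t-\Lambda^Te,\ z+e)-D/2\\
&\le\Psi(w)-a(w)e+c|e|^2-D/2.
\end{aligned}$$

By (8) and (15), the two middle terms total at most $cp^{-1/3}D$. This is at most $D/4$ for large $p$. □

**Theorem 4.1.** Let $b$ be a stable level, and let $\alpha\in R$ and $\beta>0$. There exist positive constants $\delta,p_0,c$ with the following property. Suppose that $p\ge p_0$, that

$$w_0\in\Omega,\qquad f(w_0)\le\alpha,\qquad |h(w_0)-b|\le\delta, \tag{17}$$

and that each step of the sequence $w_0,w_1,\dots$ satisfies (13). Then:

(a) the iterates remain in a compact set of regular points, and (5) holds;

(b) $f(w_i)$, $\Lambda(w_i)$, and $h(w_i)$ converge;

(c) every limit point is a Kuhn–Tucker point of $P(z)$, where $z=\lim h(w_i)$;

(d) if the iterations are exact, the Hessian of the Lagrangian at each limit point $x^*$ is positive semidefinite on $N(x^*)$.

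**Proof.** Take $\delta$ as in Lemma 3.1, so that (17) says $w_0\in X_0$. We show by induction that all iterates lie in $X_1$.

Suppose that $w_0,\dots,w_{I-1}\in X_1$. Then $w_I\in X_2$ by Lemma 4.1. By (8), (14), and (16), Lemma 3.2 applies with

$$V_i=\Psi(w_i),\qquad \epsilon_i=K(w_i),\qquad \kappa=\beta p^{-1/3}/4,$$

and with a bounded interval $J$ containing $\Psi(X_2)$. Moreover, (14) and (16) give

$$|h(w_{i+1})-h(w_i)|\le2p^{-1/2}(V_i-V_{i+1})^{1/2}.$$

It follows from (9) that

$$\sum_{i<I}K(w_i)\le cp^{1/3},\qquad \sum_{i<I}|h(w_{i+1})-h(w_i)|\le cp^{-1/2}p^{1/6}=cp^{-1/3},$$

with $c$ independent of $I$. Therefore, $C(w_I)\le\delta+cp^{-1/3}\le2\delta$ for large $p$. By (7),

$$f(w_I)\le\Psi(w_I)+1/4\le\Psi(w_0)+1/4\le\alpha+1/2.$$

Hence, $w_I\in X_1$. This completes the induction and proves (a).

By (5), $K(w_i)\to0$ and $h(w_i)$ has a limit $z$, which proves (c). The monotone bounded sequence $\Psi(w_i)$ converges. Every cluster value $t$ of $f(w_i)$ solves $F(t,z)=\lim\Psi(w_i)$, and this equation has only one solution by (7). Thus, $f(w_i)\to t$. Since $a(w_i)\to0$ by (8),

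$$\Lambda(w_i)^T\to F_z(t,z)/F_t(t,z).$$

This proves (b).

For (d), let $w_i\to x^*$ along a subsequence, and let $u\in N(x^*)$ with $|u|\le r_0$. The projections $u_i$ of $u$ onto $N(w_i)$ tend to $u$ along this subsequence. Exactness, (14), and (16) give

$$\Phi_{w_i}(x(w_i,u_i,0))\ge\Phi_{w_i}(w_{i+1})\ge-4[\Psi(w_i)-\Psi(w_{i+1})].$$

In the limit, $\Phi_{x^*}(x(x^*,u,0))\ge0$. Now replace $u$ by $tu$ and let $t\to0$. Since $k(x^*)=0$ and the penalty term is $O(t^4)$, the left side is $t^2u^THu/2+o(t^2)$, where $H$ is the Hessian of the Lagrangian. Hence, $u^THu\ge0$. □

The level $b$ does not appear in (4). A statement about almost every level is therefore also a statement about almost every starting point for one fixed problem.

**Corollary 4.1.** Suppose that $f,g,h$ are subanalytic. There is a set $W$, open in $\Omega$ and containing almost every regular point, with the following property. For each compact $W_0\subset W$, there exist $p_0$ and $c$ such that iteration (4) is well defined and satisfies conclusions (a)–(d) of Theorem 4.1 whenever $p\ge p_0$ and $w_0\in W_0$.

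**Proof.** For each stable $b$ and each integer $\alpha$, apply Theorem 4.1 with $\beta=\beta_0$. Let $W$ be the union of the corresponding sets

$$\{x\in\Omega:f(x)<\alpha,\ |h(x)-b|<\delta\}.$$

Finitely many of these cover $W_0$. A regular point outside $W$ has an unstable level. The unstable levels form a null set by Theorem 2.1, and $h$ is a submersion on the regular part of $\Omega$. By Fubini's theorem, the regular points outside $W$ form a null set in the manifold $\Omega$. □

If the data are real analytic and $\Omega$ is connected and contains one regular point, then almost every point of $\Omega$ is regular. As in Ref. 1, inequalities can be included by means of squared slack variables. Conclusion (d), applied along a slack direction, then gives the correct sign for the multiplier of an active inequality.

The iterates can fail to converge for a simple reason: if $\Omega$ is a product with a circle on which $f$ and $h$ do not depend, then (4) leaves the position on that circle arbitrary. Under nondegeneracy, the local theory eventually takes over.

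**Corollary 4.2.** In Theorem 4.1, suppose that the iterations are exact and that the Kuhn–Tucker points of $P(z)$ are nondegenerate and have distinct costs. Then $w_i$ converges to a strict local minimizer of $P(z)$, and $K(w_{i+1})=O(K(w_i)^2)$ for fixed $p$.

**Proof.** By (b) and (c), the bounded sequence has only one limit point $x^*$. By (d) and nondegeneracy, the second-order sufficiency condition holds there. Theorem 4.1 of Ref. 1 supplies neighborhoods $\Delta_1,\Delta_2$ of such a point for which iteration (4), started in $\Delta_1$ and with its minimization restricted to $\Delta_2$, satisfies the stated estimate. The tail of our sequence lies in both neighborhoods, so it is a sequence of this kind. □

Without stability, the penalty still forces the error down to order $p^{-1/2}$. Example 6.2 shows that this order cannot be improved.

**Theorem 4.2.** Let $b$ be any regular level and $\alpha\in R$. There exist positive constants $\delta,p_0,c$ such that, if $p\ge p_0$ and (17) holds, iteration (4) reaches a point with $K(w_i)\le cp^{-1/2}$.

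**Proof.** Let $M$ be a large constant. Suppose that $w\in X_1$ and

$$K(w)\ge(M^2+2c_1)p^{-1/2}. \tag{18}$$

Take $u=-p^{-1/2}k(w)^T/K(w)$ in (12). By (14), an exact iteration has $D\ge M^2/p$, and hence

$$|e|\le(D/p)^{1/2}\le D/M.$$

For large $M$, this gives $f(w_+)\le f(w)-D/2$.

While (18) persists, $f$ decreases and the level moves by at most $2(\alpha-\min_{X_2}f)/M$ in total. Choose $M$ so that this is at most $\delta$. By induction, the iterates then stay in $X_1$. Each step lowers $f$ by at least $M^2/(2p)$, so (18) must eventually fail. □

## 5. Total Error

To solve $P(b)$ itself, Ref. 1 interleaves Kuhn–Tucker iterations with Newton iterations for the constraints. With a unit step, a constraint iteration is

$$w_+=w+d,\qquad d\in\arg\min\{|d|:\nabla h(w)d=b-h(w),\ w+d\in\Omega\}. \tag{19}$$

The total error is $E=K+C$. Given $\rho\ge1$, call a sequence balanced if each step is one of the following:

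(i) a constraint iteration from a point where $K\le\rho C$;

(ii) a Kuhn–Tucker iteration (13) from a point where $C\le\rho K$.

At least one of the two inequalities holds at every regular point. Hager's implementation leaves the Constraint Step when $C\le K$. With its tests for the Global Step removed, it leaves the Kuhn–Tucker Step when $K\le4C$. These switching rules produce a balanced sequence with $\rho=4$, provided the first iteration treats the larger error.

**Theorem 5.1.** Let $b$ be a stable level, and let $\alpha\in R$, $\beta>0$, and $\rho\ge1$. There exist positive constants $\delta,p_0,c$ such that, for $p\ge p_0$, every balanced sequence satisfying (17) remains in a compact set of regular points at which (19) is solvable, and

$$\sum_{i=0}^\infty E(w_i)\le cp^{1/3}. \tag{20}$$

The costs and multipliers converge, and every limit point is a Kuhn–Tucker point of $P(b)$.

**Proof.** We use the function $V=\Psi+\sigma C^2$, with $\sigma$ to be chosen.

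Consider a constraint iteration from $w\in X_1$. For small $\delta$, the trial point $x(w,0,b-h(w))$ shows that (19) is solvable and that $|d|\le cC(w)$. Hence, $C(w_+)\le cC(w)^2$. After reducing $\delta$, we have

$$C(w_+)\le C(w)/2,\qquad w_+\in X_2. \tag{21}$$

Put $e=h(w_+)-h(w)$. By (11) and Taylor's theorem for $F$,

$$\Psi(w_+)-\Psi(w)=F_t\,k(w)d-a(w)e+O(|d|^2).$$

Since $K(w)\le\rho C(w)$, (8) bounds the right side by $c_2C(w)^2$, for a constant $c_2$ that remains valid when $\delta$ is reduced. Set $\sigma=2(c_2+1)$. Then (21) gives

$$V(w)-V(w_+)\ge C(w)^2. \tag{22}$$

Reduce $\delta$ once more, so that $\sigma C^2\le1/4$ on $X_2$.

Next, consider a Kuhn–Tucker iteration from $w\in X_1$. Since $C(w)\le\rho K(w)$, (15) yields

$$C(w_+)^2-C(w)^2\le2C(w)|e|+|e|^2\le cp^{-1/3}D.$$

Together with (16), this shows that, for large $p$,

$$V(w)-V(w_+)\ge D/8. \tag{23}$$

By (14), (22), and (23), a step of either kind satisfies, for large $p$,

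$$V(w)-V(w_+)\ge\kappa E(w)^2,\qquad \kappa=\frac{\beta p^{-1/3}}{8(1+\rho)^2}.$$

Also, (8) and $\theta\ge1/2$ imply

$$\operatorname{dist}(V(w),S)^\theta\le cK(w)+[\sigma C(w)^2]^\theta\le cE(w).$$

Suppose now that $w_0,\dots,w_{I-1}\in X_1$, so that $w_I\in X_2$. Lemma 3.2 gives (20) for the first $I$ terms. By (9), (14), and (23), the sum of $|e|$ over the Kuhn–Tucker iterations among these steps is at most $cp^{-1/3}$. Constraint iterations do not increase $C$, so $C(w_I)\le2\delta$ for large $p$. Furthermore,

$$f(w_I)\le V(w_I)+1/4\le V(w_0)+1/4\le\alpha+3/4.$$

Thus, $w_I\in X_1$, and (20) follows by induction.

Finally, $V(w_i)$ converges and $C(w_i)\to0$, so $\Psi(w_i)$ converges. The remaining assertions follow as in parts (b) and (c) of Theorem 4.1. □

By (21), the unit step passes the Armijo test used in Hager's implementation. By (20), at most $cp^{1/3}/\epsilon$ iterates have total error above $\epsilon$. For subanalytic data, Theorem 2.1 makes these conclusions valid for almost every $b$. The admissible starting points include every feasible point with cost at most $\alpha$, however far it is from a solution.

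## 6. Examples

All three examples have polynomial data and satisfy (A1) and (A2). The Kuhn–Tucker iterations are exact.

**Example 6.1.** Both exponents in (5) are attained. Take

$$\Omega=R^2,\qquad f(x)=x_2,\qquad h(x)=|x|^2,\qquad w_0=(1,0).$$

The level 1 is stable by Proposition 2.1. A tangent step of length $s$ raises $h$ by $s^2$, so $h$ never decreases.

Let $w=|w|(\cos\varphi,-\sin\varphi)$, with $|w|\ge1$ and $0\le\varphi\le\pi/3$. Then

$$K=\cos\varphi\in[1/2,1],\qquad \Lambda=\frac{\sin\varphi}{2|w|}\in[0,1/2].$$

Along the tangent line, $\Phi_w=-Ks+\Lambda s^2+ps^4$, so the step solves $K=2\Lambda s+4ps^3$. For $p\ge16$, this implies

$$(16p)^{-1/3}\le s\le(4p)^{-1/3}.$$

The angle increases by at most $s$, so at least $p^{1/3}$ iterations start with $\varphi\le\pi/3$. Consequently,

$$\sum_iK(w_i)\ge p^{1/3}/2,\qquad \lim_i h(w_i)-h(w_0)\ge p^{-1/3}/7.$$

**Example 6.2.** For every $p>0$, iteration (4) can rotate forever with constant error. Identify $R^4$ with pairs of complex numbers $(\zeta,\omega)$, write $\mathrm i=\sqrt{-1}$, and take

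$$\Omega=\{|\zeta|^2=1\},\qquad h=\omega-\zeta^2,\qquad f=\operatorname{Re}(\bar\zeta^2h).$$

Every point of $\Omega$ is regular. The isometry

$$Q_\varphi(\zeta,\omega)=(\exp(\mathrm i\varphi)\zeta,\ \exp(2\mathrm i\varphi)\omega)$$

preserves $\Omega$ and $f$, and rotates $h$. It therefore commutes with the iteration.

Let $w=(1,1-\mathrm i\tau)$, where $\tau>0$. Write $\zeta=\exp(\mathrm i\varphi)$, so that $(\varphi,\operatorname{Re}\omega,\operatorname{Im}\omega)$ are orthonormal coordinates on $\Omega$. In these coordinates, the gradient of $f+\lambda^Th$ at $w$ is

$$(-2\tau-2\lambda_2,\ 1+\lambda_1,\ \lambda_2).$$

Hence,

$$\Lambda(w)=(-1,-4\tau/5)^T,\qquad K(w)=2\tau/\sqrt5.$$

The set $T(w)$ is parameterized by $\varphi\in[-\pi,\pi]$, and on this set

$$h-h(w)=-(\zeta-1)^2=r\exp(\mathrm i\varphi),\qquad r=2-2\cos\varphi.$$

Substitution in (3) gives

$$\Phi_w=-\tau A(\varphi)+pr^2,\qquad A(\varphi)=(8\sin\varphi+\sin2\varphi)/5.$$

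This function is nonnegative on $[-\pi,0]$. Its derivative is negative at 0, strictly increasing on $[0,\pi/2]$, and positive on $[\pi/2,\pi]$. Its unique global minimizer is therefore the solution in $(0,\pi/2)$ of

$$\tau A'(\varphi)=4pr\sin\varphi. \tag{24}$$

The new point equals $Q_\varphi w$ exactly when

$$-\mathrm i\tau+r\exp(\mathrm i\varphi)=-\mathrm i\tau\exp(2\mathrm i\varphi),$$

that is, when $\tau=\tan(\varphi/2)$. Insert this value in (24). As $\varphi\downarrow0$, the two sides are asymptotic to $\varphi$ and $4p\varphi^3$. At $\pi/2$, the left side is negative and the right side is positive. Thus, there is a root $\varphi_p\in(0,\pi/2)$.

With $\tau_p=\tan(\varphi_p/2)$ and $w_0=(1,1-\mathrm i\tau_p)$, we obtain

$$w_{j+1}=Q_{\varphi_p}w_j,\qquad K(w_j)=2\tau_p/\sqrt5>0,\qquad j\ge0.$$

As $p\to\infty$, (24) forces $\varphi_p\to0$, and then $\varphi_p\sim1/(2\sqrt p)$. Therefore,

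$$|h(w_j)|\sim(16p)^{-1/2},\qquad K(w_j)\sim(20p)^{-1/2}.$$

This confirms Hager's caution that (4) need not converge globally. Stability cannot be omitted from Theorem 4.1, whose conclusion fails here at the regular level $b=0$, and the order in Theorem 4.2 is sharp. The starting point in this example depends on $p$. We do not know whether a single starting point on a regular level can fail for all large $p$.

**Example 6.3.** At an unstable level, constraint iterations need not repair the failure. Take $\Omega=R^2$, $b=0$, and

$$h(x)=x_2-x_1^2,\qquad f(x)=x_1^4+\epsilon x_1^2+x_1h(x),\qquad \epsilon\ge0.$$

Suppose that $p>0$ and $4\epsilon(1+p)<1$. We claim that no sequence containing infinitely many exact Kuhn–Tucker iterations has $E(w_i)\to0$, whatever its other steps are.

Since

$$K(x)=|4x_1^3+2\epsilon x_1+h(x)|/(1+4x_1^2)^{1/2},$$

such a sequence would converge to the origin. Hence, $\Phi_{w_i}(w_{i+1})\to0$. However, on $T(0)$,

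$$\Phi_0(t,0)=t^2[\epsilon-t+(1+p)t^2],$$

which is negative at $t=1/(2+2p)$. By continuity, the infimum of $\Phi_w$ on $T(w)$ is below a fixed negative number for all $w$ near the origin. This contradicts exactness and proves the claim.

For $\epsilon=0$, the obstruction applies to every $p>0$, although the origin is the unique Kuhn–Tucker point of $P(0)$ and is a strict global minimizer. For $\epsilon>0$, the level 0 is stable by Proposition 2.1, but the obstruction remains whenever $p<1/(4\epsilon)-1$.

## 7. Appendix: Proof of Theorem 2.1

Call a set or function definable if it is globally subanalytic. The restrictions of $f,g,h$ to a ball are definable, and definability is preserved by Boolean operations, projections, composition, and differentiation. We use four standard facts. The first three follow from Section 4 of Ref. 17. The fourth is the Łojasiewicz inequality of Ref. 18, Theorem 3.1, applied to $\psi$ plus the indicator function of the intersection of $\Omega$ with a closed ball.

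(F1) The critical values of a definable $C^1$ map from a definable $C^1$ manifold to a Euclidean space form a null set.

(F2) Let $\Sigma\subset R^m\times R$ be a definable null set. Finitely many open definable sets $Z$ cover $R^m$ up to a null set, and over each of them $\Sigma$ is a finite, possibly empty, union of graphs of definable $C^2$ functions.

(F3) Given definable sets $G_0\subset G$, there is a partition of $G$ into finitely many definable $C^1$ manifolds, called strata, each contained in $G_0$ or disjoint from it, that satisfies Whitney's condition (a). That is, if $y_i\to y$ in $G$, if $\nu_i$ is normal at $y_i$ to its stratum, and if $\nu_i\to\nu$, then $\nu$ is normal at $y$ to its stratum.

(F4) If $\psi$ is definable and $C^1$ near $x^*\in\Omega$, with $\psi(x^*)=0$, then there exist $c$ and $\theta\in[1/2,1)$ such that

$$|\psi(x)|^\theta\le c|\nabla\psi(x)+\mu^T\nabla g(x)|$$

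for all $x\in\Omega$ near $x^*$ and all $\mu\in R^l$.

**Construction of the value functions.** Fix a positive integer $q$, and let $\Omega_q=\{x\in\Omega:|x|<q\}$. By (F1), the levels of the nonregular points in $\Omega_q$ form a null set. Each Kuhn–Tucker point is a critical point of $(h,f)$ on $\Omega$, so

$$\Sigma=\{(h(x),f(x)):x\in\Omega_q\text{ is a Kuhn–Tucker point}\}$$

is a definable null set. Fact (F2) supplies finitely many pairs $(Z,v)$, where $v$ is a $C^2$ function on $Z$.

Fix one such pair. Where $|x|<q$ and $h(x)\in Z$, define $\psi(x)=f(x)-v(h(x))$. At regular points of this set, also define

$$a(x)=\Lambda(x)^T+\nabla v(h(x)),\qquad \xi(x)=\nabla\psi(x)+\mu(x)^T\nabla g(x).$$

By (2),

$$\xi(x)=k(x)-a(x)\nabla h(x). \tag{25}$$

Call a Kuhn–Tucker point $x^*$ with $\psi(x^*)=0$ good if $|a|\le cK$ on some neighborhood of $x^*$ in $\Omega$, for some $c$. Otherwise, call it bad. Near a good point, (F4) and (25) give $|\psi|^\theta\le c|\xi|\le cK$, so (6) holds with $v_s=v$.

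**The levels of bad points form a null set.** The zero set of $\psi$ in $\Omega$ can be covered by countably many open balls $B$, contained in the domain of $\psi$, on each of which (F4) holds with fixed $c$ and $\theta$. It suffices to treat one ball. Choose a rational $\epsilon\in(0,1-\theta)$, and apply (F3) to

$$G=\{(x,|\psi(x)|^\epsilon):x\in\Omega\cap B\},\qquad G_0=G\cap(R^n\times\{0\}).$$

Let $x^*\in B$ be bad, and let $Y\times\{0\}$ be the stratum containing $(x^*,0)$. We show that $x^*$ is a critical point of the restriction of $h$ to $Y$.

There are points $x_i\to x^*$ in $\Omega$ with $|a(x_i)|>iK(x_i)$. Use a subscript $i$ for evaluation at $x_i$. After passing to a subsequence, $a_i/|a_i|$ tends to a unit row vector $\bar a$. By (25),

$$\xi_i/|a_i|\to-\bar a\nabla h(x^*). \tag{26}$$

Consider the vectors

$$\nu_i=|a_i|^{-1}\big(\xi_i,\ -\epsilon^{-1}\operatorname{sgn}(\psi_i)|\psi_i|^{1-\epsilon}\big).$$

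Each $\nu_i$ is normal to the stratum through $(x_i,|\psi_i|^\epsilon)$. Indeed, a tangent vector $(d,t)$ to that stratum satisfies $\nabla g(x_i)d=0$, so $\xi_id=\nabla\psi(x_i)d$. If $\psi_i\ne0$, then

$$t=\epsilon\operatorname{sgn}(\psi_i)|\psi_i|^{\epsilon-1}\nabla\psi(x_i)d,$$

and orthogonality follows. If $\psi_i=0$, then the stratum lies in $G_0$. In that case, $\nabla\psi(x_i)d=0$ and $t=0$, which again gives orthogonality.

By (F4) and (26), $|\psi_i|^\theta\le c|\xi_i|\le c|a_i|$. The last component of $\nu_i$ is therefore $O(|\psi_i|^{1-\epsilon-\theta})$, and it tends to zero. Thus,

$$\nu_i\to(-\bar a\nabla h(x^*),0).$$

By (F3), $\bar a\nabla h(x^*)d=0$ for every $d$ tangent to $Y$ at $x^*$. Since $\bar a\ne0$, the point $x^*$ is critical for $h$ on $Y$. There are finitely many strata, so (F1) shows that the levels of the bad points in $B$ form a null set.

**Conclusion.** For every $q$, discard the levels of nonregular points, the levels outside the sets $Z$, and the levels of bad points. The discarded levels form a null set.

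Let $b$ be any remaining level, and let $s$ be the cost of a Kuhn–Tucker point of $P(b)$. By (A2), all such points with cost $s$ lie in a single $\Omega_q$. For this $q$, there is a pair $(Z,v)$ with $b\in Z$ and $v(b)=s$. All these points are good for that pair. Hence, $v_s=v$ meets the requirements of Definition 2.1, and $b$ is stable.

For semialgebraic data, (F1)–(F4) hold within the semialgebraic class, and the argument applies with $\Omega$ in place of $\Omega_q$. The bad points form a semialgebraic set by the Tarski–Seidenberg theorem. The discarded levels are then a semialgebraic null set, and such a set lies in a proper algebraic subset of $R^m$. □
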